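# The Price of Self-Awareness in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical model of personalized federated learning (FL), the right amount of personalization depends on the inter-client variance, which is unknown. We determine the cost of not knowing it. For every linear Gaussian federation, every client and every quadratic loss, we give a closed-form expression for the smallest achievable worst-case relative excess risk over the oracle that knows the variance. The expression is exact up to universal constants, whatever the number of clients, the dimension, the sample sizes and the conditioning. One tuning-free rule attains it: each client maximizes the marginal likelihood multiplied by the square of its own FL gain. The optimal cost is at most logarithmic in the gain, whereas standard empirical Bayes can pay a cost linear in the gain. We also show that the variance estimate must itself be personalized, even though the variance is common to all clients.

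## 1 Introduction

A client in personalized FL must decide how far to move away from the shared model. If it moves too far, it wastes the other clients' data. If it stays too close, it inherits their bias. Chen et al. (2022) studied this decision in a two-level Gaussian model. They identified the posterior mean as the limit of personalization, defined a client's *gain* as the factor by which FL reduces its posterior variance, and showed that early-stopped local training can reach that limit.

The limit and the stopping rule both depend on the inter-client variance. The convergence guarantee of Chen et al. takes this variance as known. Their practical method, Self-FL, estimates it during training, which is what makes the method *self-aware*, but that step has no guarantee. Their two motivating questions therefore remain open in the form that a real system faces.

*(Q1) How much of its oracle gain can a given client keep when the heterogeneity must be learned from the data?*

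*(Q2) Which automatic rule keeps that much, for all clients and in all federations?*

Estimating the variance well does not settle these questions. A client with a large potential gain has a tiny oracle risk when the clients agree. Even a rare false detection of heterogeneity then costs far more than that risk. Guarding against false detections hurts the client when heterogeneity is present. The best compromise differs from one client to another.

### 1.1 Contributions

We answer both questions for linear Gaussian clients with arbitrary designs. We measure performance by the *regret*: the worst-case ratio of a client's risk to its oracle risk, minus one.

First, we determine the optimal regret of each instance up to universal constants (Theorem 3.1). The result concerns the excess over one, so it is sharp both when adaptation is almost free and when it is expensive.

Second, we give a rule that attains the optimum for all clients at once. It needs one communication round. It remains optimal when the noise level is also unknown, given enough residual degrees of freedom (Theorem 3.4).

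Third, we evaluate the formula in the two-level model in dimension $d$. The last column below refers to standard empirical Bayes, which plugs in the restricted maximum likelihood (REML) estimate.

| Federation | Order of the optimal regret | Regret of REML |
|---|---|---|
| $M\ge\max(d,2)$ equal clients | $\sqrt{\log(e+M/d)/(Md)}$ | $\gtrsim 1/d$ |
| Two clients, potential gain $G\ge e^d$ | $(\log G)/d$ | $\gtrsim G/d$ |

For arbitrary noise levels, the client with the $m$-th most precise data has risk ratio $O(1+(\log G)/(md))$, and this is sharp for $m\geq 2$ (Corollary 4.2). Finally, sharing one variance estimate among all clients can force an unbounded loss on one of them (Proposition 4.3).

### 1.2 Related work

**Personalized FL.** Konobeev et al. (2021) gave matching bounds for Gaussian meta-learning with known task covariance, and treated the unknown case empirically. S. Chen et al. (2021) studied minimax rates under a heterogeneity radius. Cheng et al. (2021) computed high-dimensional limits for fine-tuning and proximal methods. These works do not determine the cost of learning the heterogeneity.

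**Empirical Bayes and mixed models.** Our oracle is the best linear unbiased predictor (Henderson, 1975), and we use the restricted likelihood of Patterson and Thompson (1971). The classical theory of plug-in prediction is asymptotic (Kackar and Harville, 1984; Prasad and Rao, 1990; Das et al., 2004). Xie et al. (2012) obtained asymptotic optimality for the loss averaged over units. Guerre and Wang (2026) gave weights for the common parameter that are asymptotically optimal with or without heterogeneity.

The methods closest to ours are the preliminary test of Datta et al. (2011) and the area-specific adjusted likelihoods of Yoshimori and Lahiri (2014) and Hirose and Lahiri (2017). Those adjustments move the estimate away from zero, while ours moves it toward zero. Biasing a likelihood toward parameters with low optimal cost is an idea from adaptive control (Kumar and Becker, 1982). We know of no earlier matching finite-sample bounds for an individual target under arbitrary designs.

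**Cost of adaptation.** Logarithmic adaptation costs go back to Lepski (1990) and Brown and Low (1996). The ratio criterion is that of Tsybakov (1998). Armstrong et al. (2023) optimize it numerically for a deterministic bias. Chakraborty and Maity (2026) study it for several sources with deterministic biases. They find its order for a fixed number of equally sized sources, and leave a polynomial gap when that number grows. Their model and ours are not nested.

Our proof shows that a two-point bound is tight, in the spirit of Donoho and Liu (1991) and Cai and Low (2005). We control the likelihood process through its derivative, a device from Ibragimov and Has'minskii (1981).

## 2 Bayesian Perspective of Self-Awareness

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

### 2.1 The two-level Gaussian model

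Suppose that $M\ge2$ clients have independent parameters and data
$$\theta_m\sim\mathcal N(\theta_0,\tau I_d),\qquad z_m\mid\theta_m\sim\mathcal N(\theta_m,\sigma_m^2I_d).\tag{1}$$
Let $\omega_m(t)=(t+\sigma_m^2)^{-1}$, $W(t)=\sum_m\omega_m(t)$ and $\bar z_t=\sum_m\omega_m(t)z_m/W(t)$. If $\tau=t$ and $\theta_0$ has a flat prior, the posterior mean of $\theta_m$ and its risk are
$$T_t=z_m+\sigma_m^2\omega_m(t)(\bar z_t-z_m),\qquad R(t)=d\sigma_m^2\Big[1-\sigma_m^2\omega_m(t)\Big(1-\frac{\omega_m(t)}{W(t)}\Big)\Big].\tag{2}$$
The gain over local training is $d\sigma_m^2/R(t)$. As $t$ grows, it falls to one from the *potential gain* $G_m=\sigma_m^2\sum_j\sigma_j^{-2}$.

### 2.2 General linear models

More generally, let client $m$ observe
$$y_m=X_m\theta_m+\varepsilon_m,\qquad\theta_m=\theta_0+\sqrt\tau\,\Gamma_m\xi,\tag{3}$$
where $\xi,\varepsilon_1,\dots,\varepsilon_M$ are independent standard Gaussian vectors. The matrices $X_m$ and $\Gamma_m$ are known and arbitrary. Known noise covariances are absorbed by rescaling. We require only that the stacked design $X$ have full column rank, so a client may have fewer than $d$ samples.

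The target is $T=A\theta_0+\sqrt\tau B\xi$ for known matrices $A\ne0$ and $B$. The choice $B=A\Gamma_m$ gives $T=A\theta_m$, and hence any quadratic loss for client $m$. The choice $B=0$ gives the global model.

Let $y$, $\varepsilon$ and $Z$ stack the $y_m$, $\varepsilon_m$ and $X_m\Gamma_m$. Let $\bar\theta=(X^\top X)^{-1}X^\top y$ be the pooled estimate. Let the columns of $U$ be an orthonormal basis of $\operatorname{col}(X)^\perp$, and take the singular value decomposition
$$U^\top Z=\sum_{i=1}^n\nu_i^{-1/2}o_if_i^\top,\qquad0<\nu_1\le\dots\le\nu_n .$$
The *contrasts* $u_i=\sqrt{\nu_i}\,o_i^\top U^\top y$ equal $\sqrt\tau f_i^\top\xi$ plus independent $\mathcal N(0,\nu_i)$ noise. They are therefore independent $\mathcal N(0,\nu_i+\tau)$ variables. Write $p_\tau$, $P_\tau$ and $\mathbb E_\tau$ for their density, law and expectation. The remaining $n_0$ orthonormal coordinates of $U^\top y$ are pure noise. We assume $n\ge1$, since otherwise the oracle does not use $\tau$.

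With $F=B-A(X^\top X)^{-1}X^\top Z$, we have
$$T-A\bar\theta=\sqrt\tau F\xi-A(X^\top X)^{-1}X^\top\varepsilon,$$
and $X^\top\varepsilon$ is independent of $(\xi,U^\top y)$. Put
$$a_i=Ff_i,\quad w_i=\|a_i\|^2,\quad b=\|F\|_F^2-\sum_iw_i\ge0,\quad v=\operatorname{tr}A(X^\top X)^{-1}A^\top>0.$$
Conditioning on $U^\top y$ gives the oracle for variance $t$ and its risk:
$$T_t=A\bar\theta+\sum_i\frac{t}{\nu_i+t}\,u_ia_i,\qquad R(t)=v+bt+\sum_i\frac{w_i\nu_it}{\nu_i+t}.\tag{4}$$
This is the flat-prior posterior mean (see Appendix C.1), so it agrees with (2) in model (1).

For any estimator $\hat T$ based on all the data, define its **regret** and the **price of self-awareness** by
$$\mathcal E(\hat T)=\sup_{\theta_0,\ \tau\ge0}\frac{\mathbb E\|\hat T-T\|^2}{R(\tau)}-1,\qquad\mathcal E^*=\inf_{\hat T}\mathcal E(\hat T).$$

**Remark 2.1 (Interpretation of the price).** A client can secure the fraction $1/(1+\mathcal E^*)$ of its oracle gain at all levels of heterogeneity, and no more. Model (3) includes both viewpoints of Chen et al. (2022). The server's viewpoint is (1), and the viewpoint of client 1 is obtained by setting $\Gamma_1=0$. It also includes the Fay–Herriot model and random-effects meta-analysis.

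## 3 Proposed Solution

### 3.1 From posterior quantities to a tuning rule

Define
$$\mathcal I(t)=\sum_i(\nu_i+t)^{-2},\qquad\delta=\frac{1}{3\sqrt{\mathcal I(0)}},\qquad L(t)=1+\log\frac{R(t)}{R(0)}.$$
Here $\mathcal I/2$ is the Fisher information for $\tau$, and $\delta$ is the order of the smallest detectable variance. The quantity $L(t)-1$ is the logarithm of the gain that heterogeneity $t$ destroys.

An error made under variance $t$ is charged at rate $1/R(t)$, which is proportional to the gain. This suggests weighting the likelihood by a power of the gain.

**Gain-weighted likelihood rule.** Output $T_{\hat t}$, where $\hat t$ is the smallest maximizer of
$$q_t(u)=\frac{p_t(u)}{R(t)^2}\qquad\text{over }t\in\mathcal G=\{0\}\cup[\delta,\infty).\tag{5}$$

To state the result, let $x_i=t/\nu_i$ and $\alpha=1/(2L(t))$, and set
$$\Phi(t)=\frac1{R(t)}\sum_i\frac{w_it^2}{(\nu_i+t)(1+\alpha x_i)}\ \prod_j\frac{(1+x_j)^{\alpha/2}}{(1+\alpha x_j)^{1/2}},$$
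$$\Psi_1=\sup_{t\ge\delta}\frac{|R''(t)|}{\mathcal I(t)R(t)},\qquad\Psi_2=\sup_{t>0}\Phi(t).$$

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every federation (3) and every target,*
$$c\,(\Psi_1+\Psi_2)\ \le\ \mathcal E^*\ \le\ \mathcal E(T_{\hat t})\ \le\ C\,(\Psi_1+\Psi_2).$$

The next result gives simpler expressions. Let
$$\Pi(t)=\frac1{R(t)}\sum_i\frac{w_it^2}{\nu_i+t},\qquad\kappa_i(t)=\frac{t^2}{\nu_i(\nu_i+t)},\qquad K=\sum_{i\ge1}\kappa_i,\qquad K^-=\sum_{i\ge2}\kappa_i.$$
Then $\Pi(t)$ is the relative excess risk of the pooled model under variance $t$. The quantity $K(t)$ is of the order of $\mathrm{KL}(P_t\|P_0)$, the evidence against homogeneity.

**Proposition 3.2.** *Let $t_*$ be the unique positive solution of $K(t)=L(t)$.*

1. *If $K(t)\le L(t)$, then $\mathcal E^*\gtrsim\Pi(t)$.*
2. *If $K^-(t)\ge L(t)$, then $\mathcal E^*\lesssim\Psi_1+\Pi(t)$.*
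3. *If $n\ge2$ and $\nu_1=\nu_2$, then $\mathcal E^*\asymp\Psi_1+\Pi(t_*)$. This covers model (1) whenever $d\ge2$.*
4. *In all cases, $\mathcal E^*\lesssim L(\nu_1)$.*

**Remark 3.3 (Interpretation of Theorem 3.1).** The term $\Psi_1$ is the cost of *estimating* the heterogeneity. The ratio $|R''|/\mathcal I$ is the classical second-order correction of Kackar and Harville (1984). The theorem turns it into a finite-sample lower bound for all estimators.

The term $\Psi_2$ is the cost of *detecting* heterogeneity, and expansions at a fixed $\tau>0$ do not see it. Part 3 of Proposition 3.2 explains it. A client must keep pooling until the evidence against homogeneity reaches the logarithm of the gain at stake. It pays the cost of pooling at that point.

### 3.2 A practical algorithm

In model (1), the rule replaces the variance estimate of Self-FL and keeps precision-weighted aggregation and early stopping.

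> **Algorithm 1.**
> 1. Each client sends $(z_m,\sigma_m^2)$ to the server.
> 2. For each client $m$, the server solves the one-dimensional problem (5) with the risk $R$ of that client from (2) and
> $$-2\log p_t=\sum_j\omega_j(t)\|z_j-\bar z_t\|^2-d\sum_j\log\omega_j(t)+d\log W(t)+\text{const}.$$
> It returns the solution $\hat t_m$ and the aggregate $\bar z_{\hat t_m}$.
> 3. Starting from this aggregate, client $m$ takes $\ell$ gradient steps of size $\eta$ on $\|\theta-z_m\|^2/(2\sigma_m^2)$, where $(1-\eta/\sigma_m^2)^\ell=\sigma_m^2/(\sigma_m^2+\hat t_m)$.

By (2), the output is exactly $T_{\hat t_m}$. For general designs, a single upload of $(X_m^\top X_m,X_m^\top y_m)$ determines $\bar\theta$ and $u$.

The intra-client noise level can also be learned. Suppose that the noise in (3) has variance $\sigma^2$ and the inter-client variance is $\sigma^2\tau$, with both $\sigma$ and $\tau$ unknown. Let $\hat\sigma^2$ be the mean square of the $n_0$ pure-noise residuals.

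**Theorem 3.4.** *There are universal constants $C_0,C$ with the following property. If $n_0\ge C_0(n+L(\nu_n))$, then $\hat T=T_{\hat t(u/\hat\sigma)}$ satisfies*
$$\mathbb E\|\hat T-T\|^2\le(1+C\mathcal E^*)\,\sigma^2R(\tau)\qquad\text{for all }\theta_0,\ \tau\ge0,\ \sigma>0.$$

Here $\mathcal E^*$ is the price with known $\sigma$, so only the constant can be improved. For example, let $z_m$ in (1) be the mean of $N_m$ samples with a common noise level, and let $N=\sum_mN_m$. Then $n=(M-1)d$, $n_0=(N-M)d$ and $L\le1+\log N$. The condition holds as soon as the average local sample size exceeds a universal constant.

## 4 Case Studies

### 4.1 Comparison with standard empirical Bayes

**Corollary 4.1.** *In model (1), suppose that $M=2$ or that all $\sigma_m$ are equal. Consider a client with potential gain $G\ge2$. Put $n=(M-1)d$ and $H=\log(e+G/\sqrt n)$. Then*
$$\mathcal E^*\asymp\min\Big\{\frac Gn,\ \sqrt{\frac Hn}+\frac Hn\Big\},$$
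*whereas the REML plug-in estimator has regret at least $cG/n$.*

Thus REML is suboptimal by an unbounded factor as $G/\sqrt n\to\infty$. With equal clients, its regret does not vanish as more clients join. The regret of rule (5) does.

### 4.2 Which clients pay

**Corollary 4.2.** *In model (1), order the clients so that $\sigma_1\le\dots\le\sigma_M$. Client $m$ has*
$$1+\mathcal E^*\lesssim1+\frac{\log G_m}{md}.$$
*For all $m\ge2$, $d\ge1$ and $G\ge m$, there is a federation with $G_m=G$ in which the reverse inequality holds.*

Only the clients with the most precise data can lose more than a constant factor. No client does when $d\ge\log\max_mG_m$.

### 4.3 The variance estimate must be personalized

Take four clients with independent $\theta_m\sim\mathcal N(\theta_0,\tau I_2)$. Clients 1 and 2 observe the first coordinate of their parameters, with noise variances $1$ and $1/(G-1)$. Clients 3 and 4 observe the second coordinate, with noise variance $1$. Each client's target is the coordinate that it observes.

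**Proposition 4.3.** *For large $G$, client 1 has $\mathcal E^*\lesssim\log G$ and client 3 has $\mathcal E^*\le1$. Suppose that both plug the same estimate $\tilde t(u)$ into their posterior means. Then either client 1 has regret at least $\sqrt G$, or client 3 has regret at least $c\log G$.*

In the second case, client 3 can do unboundedly worse than by training alone. Rule (5) gives both clients their optimal orders simultaneously.

## 5 Concluding Remarks

We have determined, up to universal constants, the limit of personalization for each client of a linear Gaussian federation with unknown inter-client variance. A gain-weighted likelihood attains this limit.

We have not optimized the constants or tested the rule empirically. The results assume Gaussian data and a heterogeneity covariance that is known up to scale. A comparable characterization for several unknown variance components, or for non-quadratic losses, remains open.

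# Appendix

Appendix A collects notation and Appendix B proves two lemmas. Appendices C to F prove the results of Sections 3 and 4.

## A Summary of Notation

The function $R$ is positive, nondecreasing and concave. Hence $R(t)/t$ is nonincreasing, $R'(t)/R(t)\le1/t$, and $L(\lambda t)\le L(t)+\log\lambda$ for $\lambda\ge1$. Also,
$$|R''(t)|=2\sum_i\frac{w_i\nu_i^2}{(\nu_i+t)^3}.$$
Define
$$D(s,t)=\sum_iw_iu_i^2\Big(\frac t{\nu_i+t}-\frac s{\nu_i+s}\Big)^2 .$$
This increases as $t$ moves away from $s$. It is $\|T_t-T_s\|^2$ without the cross terms. The cross terms integrate to zero against any function that is even in each $u_i$, and $\hat t$ is such a function. Since $T-T_\tau$ is centered and independent of $U^\top y$,
$$\mathbb E\|T_{\hat t}-T\|^2=R(\tau)+\mathbb E_\tau D(\tau,\hat t).\tag{6}$$

For $s<t$, put $x_i=(t-s)/(\nu_i+s)$. Direct integration gives
$$k(s,t):=\int_s^t(r-s)\mathcal I(r)\,dr=\sum_i\Big[\log(1+x_i)-\frac{x_i}{1+x_i}\Big],$$
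$$J(s,t):=\mathbb E_sD(s,t)=\int_s^t(r-s)|R''(r)|\,dr.$$

If $p$ and $q$ are centered normal densities whose variances have ratio $1+x$, with $-1<x<1/2$, then
$$\int\frac{p^2}{q}=(1-x^2)^{-1/2},\qquad\int\frac{p^3}{q^2}=(1-3x^2-2x^3)^{-1/2}.\tag{7}$$

## B Preliminary Lemmas

**Lemma B.1.** *For $0\le s<t$:*

- (a) *$\delta\le\nu_1/3$, and $t\sqrt{\mathcal I(t)}\ge1/4$ if $t\ge\delta$.*
- (b) *$\int_s^t\sqrt{\mathcal I(r)}\,dr\le1+2k(s,t)$.*
- (c) *$J(s,t)\le\Psi_1R(t)(1+k(s,t))$.*

*Proof.* (a) The first claim follows from $\mathcal I(0)\ge\nu_1^{-2}$. It gives $\nu_i+\delta\le\frac43\nu_i$, so $\delta\sqrt{\mathcal I(\delta)}\ge1/4$. The function $t\sqrt{\mathcal I(t)}$ is increasing.

(b) Let $h=\mathcal I(s)^{-1/2}$, so that $h\le\nu_1+s$. The interval $[s,s+h]$ contributes at most $1$. The function $(r-s)\sqrt{\mathcal I(r)}$ is increasing, and it is at least $1/2$ at $r=s+h$. Beyond that point, $\sqrt{\mathcal I(r)}\le2(r-s)\mathcal I(r)$.

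(c) The range $r\ge\delta$ contributes at most $\Psi_1R(t)k(s,t)$. For $r\le\delta$,
$$|R''(r)|\le(4/3)^3|R''(\delta)|\le(4/3)^3\,\Psi_1\mathcal I(0)R(\delta)\le\Psi_1R(\delta)/\delta^2.$$
With $t'=\min(t,\delta)$, this range contributes at most $\Psi_1R(\delta)t'/\delta\le\Psi_1R(t')$. ∎

For $s<t$ and $0<\alpha<1$, the function $p_s^\alpha p_t^{1-\alpha}$ is $\rho_\alpha$ times the density of a centered product Gaussian law $Q$. The variances of $Q$ and the constant are
$$V_i=\frac{\nu_i+t}{1+\alpha x_i}\in\Big[\nu_i+s,\ \frac{\nu_i+s}\alpha\Big],\qquad\rho_\alpha=\exp\Big(-\frac12\sum_i\varphi_\alpha(x_i)\Big),\tag{8}$$
where
$$\varphi_\alpha(x)=\log(1+\alpha x)-\alpha\log(1+x),\qquad\varphi_\alpha'(x)=\frac{\alpha(1-\alpha)x}{(1+\alpha x)(1+x)}.$$
In particular, with $s=0$ and $\alpha=1/(2L(t))$,
$$R(t)\Phi(t)=\int D(0,t)\,p_0^\alpha p_t^{1-\alpha}\,du.\tag{9}$$

**Lemma B.2.**

- (a) *$\rho_\alpha\le\exp(-\alpha(1-\alpha)k(s,t)/2)$.*
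- (b) *If $s\ge\delta$, then $\rho_\alpha\le\alpha^{-1/2}(4s/t)^{(1-\alpha)/2}$.*
- (c) *If $\alpha\le1/2$, then $\rho_\alpha\le\prod_i\big(1+\frac{\alpha x_i^2}{2(1+x_i)}\big)^{-(1-\alpha)/2}$.*

*Proof.* (a) Integrate $\varphi'_\alpha(x)\ge\alpha(1-\alpha)x/(1+x)^2$.

(b) Since $\varphi'_\alpha(x)/x$ decreases, so does $\varphi_\alpha(x)/x^2$. Therefore
$$\sum_i\varphi_\alpha(x_i)\ge\varphi_\alpha(\|x\|_2)\ge\log\alpha+(1-\alpha)\log(1+\|x\|_2).$$
By Lemma B.1(a), $1+\|x\|_2=1+(t-s)\sqrt{\mathcal I(s)}\ge t/(4s)$.

(c) Compare the derivatives of $\varphi_\alpha(x)$ and $(1-\alpha)\log\big(1+\frac{\alpha x^2}{2(1+x)}\big)$. The required inequality reduces to $(2+x)(1+\alpha x)\le2+2x+\alpha x^2$, which holds for $\alpha\le1/2$. ∎

## C Proof of Theorem 3.1

### C.1 Lower bound

**Step 1: a two-point inequality.** We claim that for all $s<t$,
$$\mathcal E^*\ge\frac14\int\min\Big\{\frac{p_s}{R(s)},\frac{p_t}{R(t)}\Big\}D(s,t)\,du.\tag{10}$$

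Draw $\theta_0\sim\mathcal N(0,\lambda^2I_d)$. The data are equivalent to $Y=(\bar\theta/\lambda,U^\top y)$. Under variance $t$, the vector $(T-A\bar\theta,Y)$ is centered Gaussian. As $\lambda\to\infty$, its covariance converges to one in which $\bar\theta/\lambda$ is standard and independent of the rest. The limiting covariance of $Y$ is nonsingular. Consequently:

- the density $p_{t,\lambda}$ of $Y$ converges pointwise to $p_t(u)$ times a density in the other coordinates that does not depend on $t$;
- the conditional mean $\mu_{t,\lambda}(Y)$ of $T-A\bar\theta$ converges pointwise to $T_t-A\bar\theta$;
- the Bayes risk $R_\lambda(t)$ converges to $R(t)$.

Every estimator $\hat T$ satisfies
$$(1+\mathcal E(\hat T))R(t)\ge R_\lambda(t)+\int p_{t,\lambda}\|\hat T-A\bar\theta-\mu_{t,\lambda}\|^2 .$$
Divide by $R(t)$ and add the corresponding inequality for $s$. Then use $\|a-\mu\|^2+\|a-\mu'\|^2\ge\frac12\|\mu-\mu'\|^2$. Letting $\lambda\to\infty$ and applying Fatou's lemma gives (10).

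**Step 2: the term $\Psi_1$.** Let $s\ge\delta$ and $t=s+\frac13\mathcal I(s)^{-1/2}$. Then $t\le3s$ by Lemma B.1(a), and $\sum_ix_i^2=1/9$. By (7),
$$\mathbb E_s(p_t/p_s-1)^2\le(8/9)^{-1/2}-1\le1/12.$$
Since $\mathbb E_su_i^4=3(\nu_i+s)^2$, the Cauchy–Schwarz inequality gives $\int u_i^2\min(p_s,p_t)\ge(\nu_i+s)/2$. Using $R(t)\le3R(s)$ in (10), we obtain
$$\mathcal E^*\ge\frac{J(s,t)}{24R(s)}\ge\frac{(3/4)^3(t-s)^2|R''(s)|}{48R(s)}\gtrsim\frac{|R''(s)|}{\mathcal I(s)R(s)}.$$
Thus $\mathcal E^*\gtrsim\Psi_1$.

**Step 3: the term $\Psi_2$.** Let $\Lambda_t=\log(p_t/p_0)$. On the event $\Lambda_t\le L(t)$, we have $p_0/R(0)\ge p_t/(eR(t))$. So (10) implies
$$\mathbb E_t[D(0,t);\ \Lambda_t\le L(t)]\le4e\,\mathcal E^*R(t)\qquad\text{for all }t>0.\tag{11}$$

Couple the laws $P_t$ by writing $u_i=\sqrt{\nu_i+t}\,g_i$, with the same standard normal $g_i$ for every $t$. Then
$$\Lambda_t=\frac12\sum_i\Big[\frac{t g_i^2}{\nu_i}-\log\Big(1+\frac t{\nu_i}\Big)\Big],\qquad D(0,t)=\sum_i\frac{w_it^2g_i^2}{\nu_i+t}.\tag{12}$$
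In this coupling, $\Lambda_t$ is convex in $t$ and vanishes at $0$. Hence $\Lambda_{t/\lambda}\le\Lambda_t/\lambda$ for $\lambda\ge1$. Also $D(0,t)\le\lambda^2D(0,t/\lambda)$.

For an integer $j\ge1$, take $\lambda=4j^2$. Then
$$jL(t)\le j(1+\log\lambda)L(t/\lambda)\le\lambda L(t/\lambda).$$
So $\Lambda_t\le jL(t)$ implies $\Lambda_{t/\lambda}\le L(t/\lambda)$. Applying (11) at $t/\lambda$ gives
$$\mathbb E_t[D(0,t);\ \Lambda_t\le jL(t)]\le Cj^4\mathcal E^*R(t).$$

For $\alpha=1/(2L(t))$, we have the pointwise bound
$$e^{-\alpha\Lambda_t}\le e^{-\Lambda_t/2}+\sum_{j\ge1}e^{-(j-1)/2}\,\mathbf 1\{\Lambda_t\le jL(t)\}.$$
By (8) and Lemmas B.2(a) and B.1(c),
$$\mathbb E_t[D(0,t)e^{-\Lambda_t/2}]\le2J(0,t)e^{-k(0,t)/8}\le C\Psi_1R(t).$$
Now (9) yields $\Phi(t)\le C(\Psi_1+\mathcal E^*)$. By Step 2, this is at most $C\mathcal E^*$.

### C.2 Upper bound

The maximizer in (5) exists because $q_t$ is continuous in $t$ and tends to zero. We first bound the loss on the event $\hat t\neq0$.

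**Lemma C.1.** *For every $s\in\mathcal G$,*
$$\big\|D(s,\hat t)\,\mathbf 1\{\hat t\ne0\}\big\|_{L^{3/2}(P_s)}\le C\Psi_1R(s).$$

*Proof.* For $t\ge\delta$ with $t\ne s$, let $s_-=\min(s,t)$, $s_+=\max(s,t)$ and $k_t=k(s_-,s_+)$. Put
$$h(t)=(q_t/q_s)^\gamma,\qquad\gamma=1/2\ \text{ if }t>s,\qquad\gamma=2/27\ \text{ if }t<s.$$

*Change of measure.* We have
$$h(t)^{3/2}p_s=\big(R(s)/R(t)\big)^{3\gamma}\,p_{s_-}^\alpha p_{s_+}^{1-\alpha},$$
with $\alpha=1/4$ if $t>s$ and $\alpha=1/9$ if $t<s$. Let $Q$ and $\rho_\alpha$ be as in (8) for the pair $(s_-,s_+)$.

If $t<s$, the prefactor is at most $(s/t)^{2/9}$. By Lemma B.2(b), its product with $\rho_\alpha^{1/2}$ is bounded by a universal constant. So in both cases, Lemma B.2(a) gives, for any function $Y$ of $u$,
$$\|Yh(t)\|_{L^{3/2}(P_s)}\le C\,\frac{R(s)}{R(s_+)}\,e^{-ck_t}\,\|Y\|_{L^{3/2}(Q)}.\tag{13}$$

*Moments under $Q$.* Since $V_i\le9(\nu_i+s_-)$, Minkowski's inequality and Lemma B.1(c) give
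$$\|D(s,t)\|_{L^3(Q)}\le CJ(s_-,s_+)\le C\Psi_1R(s_+)(1+k_t).$$
Next, $h'=\gamma h\zeta$, where
$$\zeta(t)=\frac12\sum_i\frac{u_i^2-\nu_i-t}{(\nu_i+t)^2}-\frac{2R'(t)}{R(t)}.$$
We bound three parts of $\zeta(t)$.

- The last term is at most $2/t\le8\sqrt{\mathcal I(t)}$ in absolute value.
- The centered part of the sum is $\frac12\sum_iV_i(\nu_i+t)^{-2}(g_i^2-1)$ for independent standard normal $g_i$. Its $L^4(Q)$ norm is at most $C\sqrt{\mathcal I(t)}$, because $V_i\le9(\nu_i+t)$.
- For the mean of the sum, (8) gives $|V_i/(\nu_i+t)-1|\le9|t-s|/(\nu_i+s_+)$. Also $(t-s)^2\mathcal I(s_+)\le2k_t$. By Cauchy–Schwarz, the mean is at most $C\sqrt{\mathcal I(t)k_t}$ in absolute value.

Hence $\|\zeta(t)\|_{L^3(Q)}\le C\sqrt{\mathcal I(t)}\,(1+k_t)$. Apply (13) and Hölder's inequality, and absorb powers of $1+k_t$ into the exponential. In $L^{3/2}(P_s)$, this gives
$$\|D(s,t)h(t)\|\le C\Psi_1R(s),\qquad\|D(s,t)h'(t)\|\le C\Psi_1R(s)\sqrt{\mathcal I(t)}\,e^{-ck_t}.\tag{14}$$

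*Integration.* Since $s\in\mathcal G$, we have $q_{\hat t}\ge q_s$. If $\hat t>s$, then $1\le h(\hat t)\le\int_{\hat t}^\infty|h'|$. If $\delta\le\hat t<s$, then $1\le h(\delta)+\int_\delta^{\hat t}|h'|$. The monotonicity of $D$ therefore gives
$$D(s,\hat t)\mathbf 1\{\hat t\ne0\}\le D(s,\delta)h(\delta)\mathbf 1\{s>\delta\}+\int_\delta^\infty D(s,t)|h'(t)|\,dt.$$
Let $\phi(t)=\int_s^t\sqrt{\mathcal I}$. By Lemma B.1(b), $k_t\ge(|\phi(t)|-1)/2$. Changing variables to $\phi$ shows that $\int\sqrt{\mathcal I(t)}\,e^{-ck_t}\,dt\le C$. Minkowski's inequality and (14) complete the proof. ∎

We now bound the last term of (6).

*Case $\tau\ge\delta$.* Lemma C.1 with $s=\tau$ handles the event $\hat t\ne0$. If $\hat t=0$, then $q_0\ge q_\tau$, and so $\Lambda_\tau\le2L(\tau)$. With $\alpha=1/(2L(\tau))$, this gives $\mathbf 1\{\hat t=0\}\le e^{1-\alpha\Lambda_\tau}$. By (9),
$$\mathbb E_\tau[D(0,\tau);\ \hat t=0]\le e\,\Psi_2R(\tau).$$

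*Case $\tau<\delta$.* Here $\sum_i(\tau/\nu_i)^2\le1/9$, so (7) gives $\mathbb E_0(p_\tau/p_0)^3\le(5/9)^{-1/2}$. On the event $\hat t\ne0$, we have $D(\tau,\hat t)\le D(0,\hat t)$. Hölder's inequality and Lemma C.1 with $s=0$ bound this part by $C\Psi_1R(0)$. Since $k(0,\tau)\le1$, the event $\hat t=0$ contributes at most
$$\mathbb E_\tau D(0,\tau)\le\tfrac43J(0,\tau)\le C\Psi_1R(\tau).$$

In both cases, $\mathbb E_\tau D(\tau,\hat t)\le C(\Psi_1+\Psi_2)R(\tau)$. This proves Theorem 3.1. ∎

## D Proof of Proposition 3.2

The ratio $K(t)/t$ increases from $0$, and $L(t)/t$ decreases from $\infty$ to $0$. So $t_*$ exists and is unique. The function $\Pi$ is nondecreasing, and $\Pi(\lambda t)\le\lambda^2\Pi(t)$ for $\lambda\ge1$.

For a given $t$, write $L=L(t)$, $\alpha=1/(2L)$, $k=k(0,t)$, and $\rho=\rho_\alpha$ for the pair $(0,t)$. By (8) and (9),
$$\Phi(t)\le\rho\,\Pi(t),\qquad\Phi(t)\le2L\rho\,J(0,t)/R(t).\tag{15}$$

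**Part 1.** We have $\varphi_\alpha(x_i)\le\alpha(x_i-\log(1+x_i))\le\alpha\kappa_i$ and $x_i\le1+\kappa_i$. If $K(t)\le L$, it follows that $\rho\ge e^{-1/4}$ and $\alpha x_i\le1$. Hence $\Phi(t)\ge\frac12e^{-1/4}\Pi(t)$.

**Part 2.** Suppose that $K^-(t_0)\ge L(t_0)$. For $t\le t_0$, (15) gives $\Phi(t)\le\Pi(t_0)$. Now let $t=\lambda t_0$ with $\lambda>1$, and put $r=K^-(t)/L$. Note that $K^-(t)\ge\lambda L(t_0)$.

The $\kappa_i$ are nonincreasing in $i$. So the odd-indexed terms and the even-indexed terms each sum to at least $K^-/2$. Applying $\prod(1+y_i)\ge1+\sum y_i$ to both groups in Lemma B.2(c) gives
$$\rho\le(1+r/8)^{-(1-\alpha)}.\tag{16}$$
Lemma B.2(a) gives $(1+k)\rho^{1/2}\le16L$. By (15) and Lemma B.1(c),
$$\Phi(t)\le32L^2\Psi_1\rho^{1/2}.$$
If $L\le100$ or $r\ge L^8$, this is at most $C\Psi_1$ by (16).

Otherwise $\lambda\le K^-(t)\le L^9$, so
$$L\le L(t_0)+9\log L\le L(t_0)+L/2.$$
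Thus $L(t_0)\ge L/2\ge2$ and $r\ge\lambda/2$. Also $(1+r/8)^\alpha\le(2L^8)^{1/(2L)}\le C$. So (16) gives $\rho\le C/\lambda$. By (15), it remains to show that $\Pi(t)\le2\lambda\Pi(t_0)$.

With $\pi_i(t)=w_i\nu_i/(\nu_i+t)$, we have
$$\frac{R(t)\Pi(t)}{t\,(R(t)-v)}=\frac{\sum_i\nu_i^{-1}\pi_i(t)}{b+\sum_i\pi_i(t)}.$$
The right side is a weighted average of the values $\nu_i^{-1}$ and $0$. Passing from $t_0$ to $t$ multiplies the weights by $(\nu_i+t_0)/(\nu_i+t)$ and by $1$, respectively. These multipliers are larger for smaller values. By Chebyshev's association inequality, the average does not increase. Finally, $L(t_0)\ge2$ implies $R(t_0)-v\ge R(t_0)/2$. Therefore
$$\Pi(t)\le\frac{R(t)\Pi(t)}{R(t)-v}\le\lambda\,\frac{R(t_0)\Pi(t_0)}{R(t_0)-v}\le2\lambda\Pi(t_0).$$

**Part 3.** If $\nu_1=\nu_2$, then $K^-\ge K/2$. Hence
$$K^-(6t_*)\ge3L(t_*)\ge L(t_*)+\log6\ge L(6t_*).$$
Apply Parts 1 and 2, together with $\Pi(6t_*)\le36\Pi(t_*)$.

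**Part 4.** Termwise comparison gives $t^2|R''(t)|\le2R(t)$ and $J(0,t)\le R(t)$. So $\Psi_1\le32$ by Lemma B.1(a), and $\Phi(t)\le2L\rho$ by (15).

Write $t=\lambda\nu_1$. If $\log\lambda\le L(\nu_1)$, then $L\le2L(\nu_1)$ and we are done. Otherwise $L\le2\log\lambda$ and $\kappa_1\ge\lambda/2$. Lemma B.2(c) then gives $L\rho\le L(8L/\lambda)^{1/4}\le C$. ∎

## E Proof of Theorem 3.4

By scale equivariance, take $\sigma=1$. Then $S=\hat\sigma^2\sim\chi^2_{n_0}/n_0$ is independent of $u$. We use the standard bounds
$$\mathbb P(|S-1|>x)\le2e^{-n_0x^2/8}\quad(0\le x\le1),\qquad\mathbb Ee^{\mu(S-1)}\le e^{2\mu^2/n_0}\quad(|\mu|<n_0/4).$$
Let $\Psi=\Psi_1+\Psi_2$ and $\hat t_S=\hat t(u/\sqrt S)$. Let $p^S_\tau$ be the conditional density of $u/\sqrt S$ given $S$. As in (6), the excess risk is $\mathbb E\,r(S)$, where
$$r(S)=\mathbb E_\tau[D(\tau,\hat t_S)\mid S]=S\int D(\tau,\hat t)\,p_\tau^S\,du.$$
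For $t>s$, the ratio $q_t/q_s$ increases in each $u_i^2$. Hence $\hat t_S\ge\hat t$ whenever $S\le1$.

**Case $S>1.02$.** Since $p_\tau^S\le S^{n/2}p_\tau$, Theorem 3.1 gives $r(S)\le CS^{1+n/2}\Psi R(\tau)$. On this range,
$$S^{1+n/2}\le e^{2n(S-1)}\le e^{-n/25}e^{4n(S-1)}.$$
The right side has expectation at most $1$ when $n_0\ge800n$.

**Case $S<0.98$.** Monotonicity gives $D(\tau,\hat t_S)\le D(\tau,\hat t)+D(\tau,\infty)$. Evaluate the ratio defining $\Psi_1$ at $t=\nu_i$, where $|R''|\ge w_i/(4\nu_i)$ and $\mathcal I\le n/\nu_i^2$. This shows that $w_i\nu_i\le4n\Psi_1R(\nu_n)$. Therefore
$$\mathbb E_\tau D(\tau,\infty)\le\sum_iw_i\nu_i\le4n^2e^{L(\nu_n)}\Psi_1R(\tau).$$
This case has probability at most $2e^{-cn_0}$. For large $C_0$, it contributes at most $C\Psi R(\tau)$.

**Case $|S-1|\le0.02$.** We show that
$$r(S)\le Ce^{Cn(S-1)^2}\Psi R(\tau).\tag{17}$$
This suffices, because the tail bound for $S$ gives $\mathbb E[e^{Cn(S-1)^2};\,|S-1|\le0.02]\le C$ for large $C_0$.

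Let $s=\tau$ if $\tau\ge\delta$, and $s=0$ otherwise. The variances under $p_\tau^S$ and $p_s$ have ratios $1+x_i'$, with $|x_i'|\le0.4$ and $\sum_ix_i'^2\le C+Cn(S-1)^2$. By (7),
$$\|p_\tau^S/p_s\|_{L^3(P_s)}\le Ce^{Cn(S-1)^2}.$$
Hölder's inequality and Lemma C.1 now handle the event $\hat t_S\ne0$.

Consider the event $\hat t_S=0$. If $\tau<\delta$, the bound in Appendix C.2 applies unchanged. If $S\le1$, this event is contained in $\{\hat t=0\}$, which was also treated there.

It remains to treat $\tau\ge\delta$ and $S>1$. Put $\alpha=1/(2L(\tau/2))$ and $x_i=\tau/\nu_i$. The event implies
$$\Lambda_\tau(u/\sqrt S)\le2L(\tau)\le2/\alpha.$$
Bound its indicator by $\exp(2-\alpha\Lambda_\tau(u/\sqrt S))$ and integrate using (12). The contribution is at most
$$e^2\sum_i\frac{w_i\tau^2}{(\nu_i+\tau)(1+\alpha x_i/S)}\ \prod_j\frac{(1+x_j)^{\alpha/2}}{(1+\alpha x_j/S)^{1/2}}.\tag{18}$$
The sum is at most four times the sum in $\Phi(\tau/2)$.

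For the product, let $y=\alpha x/(1+\alpha x)$. On $[x/2,x]$, we have $x'\varphi_\alpha'(x')\ge y^2/8$. Hence $\varphi_\alpha(x)-\varphi_\alpha(x/2)\ge y^2/12$, and
$$\log(1+\alpha x/S)-\alpha\log(1+x)\ge\varphi_\alpha(x)-(S-1)y\ge\varphi_\alpha(x/2)-3(S-1)^2.$$
So (18) is at most $4e^2e^{3n(S-1)^2/2}\,\Phi(\tau/2)R(\tau/2)$. This proves (17). Theorem 3.1 gives $\Psi\lesssim\mathcal E^*$, which completes the proof. ∎

## F Proofs for Section 4

In model (1), write $\omega=(\sigma_j^{-2})_{j\le M}$ and $W=W(0)$. The numbers $1/\nu_i$ are the nonzero eigenvalues of
$$\Omega=\operatorname{diag}(\omega)-\omega\omega^\top/W,$$
each repeated $d$ times. For client $m$, we have $F=(e_m-\omega/W)^\top\otimes I_d$, where $e_m$ is the $m$-th basis vector. By (2),
$$\frac{d\sigma_m^2t}{t+\sigma_m^2}\le R(t)\le d\sigma_m^2,\qquad R(0)=\frac{d\sigma_m^2}{G_m}.\tag{19}$$
In particular, $b=0$ and $L\le1+\log G_m$.

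**Proof of Corollary 4.1.** All the $\nu_i$ are equal. Rescale so that $\nu_i=1$ and $R(0)=1$. Then
$$R(t)=\frac{1+Gt}{1+t},\qquad K(t)=\frac{nt^2}{1+t},\qquad\Pi(t)=\frac{(G-1)t^2}{1+Gt},\qquad\Psi_1=\frac{2(G-1)}{n(1+G\delta)}=18\,\Pi(\delta).$$
With $L_*=L(t_*)$, we have $t_*\asymp\sqrt{L_*/n}+L_*/n$ and $1/\sqrt n\le t_*\le2L_*/\sqrt n$. The lower bound on $t_*$ gives $\Psi_1\lesssim\Pi(t_*)$ and $L_*\gtrsim H$. The upper bound gives $L_*\le1+H+\log(2L_*)$. Hence $L_*\asymp H$.

For $n\ge2$, Proposition 3.2(3) gives $\mathcal E^*\asymp\min(Gt_*^2,t_*)$. If $G\le\sqrt n$, this is of order $G/n$, which is at most $1/\sqrt n$. If $G>\sqrt n$, it is of order $t_*$, and $t_*\lesssim H/\sqrt n\lesssim G/n$. Both cases agree with the claim. For $n=1$, Parts 1 and 4 of the proposition give $\mathcal E^*\asymp H$.

The REML estimate is $(\|u\|^2/n-1)_+$. At $\tau=0$, its relative excess risk is
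$$\frac{G-1}n\,\mathbb E_0\frac{(\|u\|^2-n)_+^2}{\|u\|^2}\gtrsim\frac Gn.$$
Indeed, $\mathbb P(\sqrt n\le\chi^2_n-n\le2\sqrt n)$ is positive for every $n$ and has a positive limit. ∎

**Proof of Corollary 4.2.** If $G_m\le2$, local training has regret at most $1$. If $md<4$, use Proposition 3.2(4). Assume that neither holds.

By interlacing, $\Omega$ has at least $m-1$ eigenvalues that are at least $\sigma_m^{-2}$. If $m=1$, it has an eigenvalue that is at least $\Omega_{11}=\sigma_1^{-2}(1-1/G_1)\ge\sigma_1^{-2}/2$. In either case, at least $md/2$ contrasts have $\nu_i\le2\sigma_m^2$. So $K^-(t)\ge md\,t/(16\sigma_m^2)$ for $t\ge2\sigma_m^2$.

Proposition 3.2(2) therefore applies at
$$t=\sigma_m^2\Big(2+\frac{16(1+\log G_m)}{md}\Big).$$
Since $\|F\|_F^2\le2d$, (19) gives $\Pi(t)\le2dt/R(t)\le2(1+t/\sigma_m^2)$. Together with $\Psi_1\le32$, this proves the upper bound.

For sharpness, take $M=m$, $\sigma_2=\dots=\sigma_m=1$ and $\sigma_1^{-2}=G-m+1$. Then $G_m=G$. We may assume that $\log G\ge32md$, since otherwise the claim is trivial. We have $\operatorname{tr}\Omega\le2(m-1)$, so $K(t)\le2mdt$.

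At $t=(\log G)/(2md)\ge16$, (19) gives $d/2\le R(t)\le d$. Hence $L(t)\ge\log G\ge K(t)$. Moreover,
$$\Pi(t)=\frac{v+t\|F\|_F^2}{R(t)}-1\ge t(1-1/G)^2-1\ge t/8.$$
Proposition 3.2(1) completes the proof. ∎

**Proof of Proposition 4.3.** There are two contrasts, with $\nu_1\in(1/2,1]$ and $\nu_2=1$. Client 1 has $w_1\ge1/2$, $w_2=0$, $R(0)=1/G$ and $R\le1$. Client 3 has $w_1=0$, $w_2=1/2$ and $1/2\le R\le1$. The bounds on $\mathcal E^*$ follow from Proposition 3.2(4) and from local training. Each client has only one nonzero weight, so (6) holds for every estimate $\tilde t(u)$.

Suppose that client 1 has regret below $\sqrt G$. Set $\tau=\frac16\log G$ and
$$\mathcal B=\{1\le|u_1|\le\sqrt\tau,\ \ \sqrt\tau/2\le|u_2|\le\sqrt\tau\}.$$
On $\mathcal B\cap\{\tilde t\ge1\}$, client 1 has $D(0,\tilde t)\ge1/8$. Its excess risk at variance $0$ is at most $G^{-1/2}$. So $P_0(\mathcal B,\ \tilde t\ge1)\le8G^{-1/2}$.

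On $\mathcal B$, we have $p_\tau/p_0\le e^{3\tau/2}=G^{1/4}$. Hence $P_\tau(\mathcal B,\ \tilde t\ge1)\le8G^{-1/4}$. For large $G$, we also have $P_\tau(\mathcal B)\ge c$, and therefore $P_\tau(\mathcal B,\ \tilde t<1)\ge c/2$. On this event, once $\tau\ge3$, client 3 has
$$D(\tau,\tilde t)\ge\frac12\cdot\frac\tau4\cdot\Big(\frac34-\frac12\Big)^2.$$
Its regret is therefore at least $c\log G$. ∎
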